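# Mixup Removes the Bad Local Minima of Two-Field Factorization Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse data most pairs of features never occur together, so the training loss of a factorization machine (FM) ignores its predictions on them. MixFM exposes these pairs by adding convex combinations of samples to the training set. We show that this changes the optimization landscape. We study the square loss with bounded labels, two one-hot fields, interactions across fields only, and the MixFM objective averaged over the mixing randomness. Suppose that the fields are independent, every feature has probability at least $1/N$, the regression function has rank $r$, and there are $n\ge CN\log N$ samples. For every embedding size $d\ge Cr$, with high probability, *every* second-order critical point has excess risk $O(dN\log N/n)$ after an explicit rescaling. The constants depend only on the mixing law. No penalty, initialization, incoherence assumption or condition-number assumption is needed. For uniform features and $d\asymp r$, the rate is minimax optimal up to one logarithm. Without Mixup, an FM without first-order terms can have local minima of constant risk under the same assumptions, even when $n\asymp N^2$. Our main theorem also covers approximately low-rank targets and boundedly dependent fields, with the error measured from the population Mixup predictor. Counterexamples show that bad local minima return if distinct features of one field interact, or if three fields share embeddings.

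## 1 Introduction

Recommender systems learn from categorical features, such as user and item identifiers, whose one-hot encodings are extremely sparse. Factorization machines [1] cope with this by representing each interaction as an inner product of embeddings. Even so, most pairs of features are *non-interactive*: no training sample contains both.

Wu et al. [2] proposed to reach these pairs with Mixup [3]. Their method, MixFM, trains on the raw samples together with convex combinations of pairs of samples, and it improves on FM in their experiments. Their analysis compares Rademacher upper bounds for two different hypothesis classes, one of which comes from a Taylor approximation. Such a comparison does not separate the two methods, and it does not describe the solutions that nonconvex training finds. It leaves open what the new interactions provably achieve.

We give an answer in terms of optimization. An FM can put a huge value on a non-interactive pair at no cost. The two long embeddings involved then pin down one coordinate of the embeddings of their neighbors, and $d$ such pairs can disable all $d$ coordinates. Mixup makes these values costly. We prove that, in the two-field model, this eliminates every statistically bad local minimum once $d$ exceeds the rank of the target by a constant factor.

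Our results concern the square loss and the exact expected MixFM objective, with interactions across fields only unless stated otherwise.

- **Landscape.** For two fields with bounded dependence and enough samples per feature, every second-order critical point satisfies an oracle inequality relative to the population Mixup predictor (Theorem 5.2). Any mixing law that retains raw samples and produces some proper mixtures is allowed.
- **Generalization.** For independent fields, every such point estimates the regression function after an explicit rescaling, at a rate that is near-minimax for uniform features (Corollary 5.3). Without first-order terms, gradient flow reaches such a point from almost every initialization (Corollary 5.4). Training pairs separately extends the guarantee to any fixed number of independent fields (Corollary 5.5).
- **Separation and limits.** The conclusion fails without Mixup (Proposition 5.1). It also fails with Mixup if distinct features of one field interact, or if three fields share embeddings (Proposition 5.6).

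## 2 Related work

The theory of Mixup has studied its approximate regularization effect [4, 5] and its effect on feature learning [6, 7]. For linear least squares with an intercept, Mixup leaves the solution unchanged [5]. Recommender systems have long used hand-designed penalties on unobserved pairs [8, 9], and one part of the MixFM loss resembles them. The landscape of dropout has been analyzed for fully observed factorization [10]. For FMs, Lin and Ye [11] give a provable algorithm under Gaussian features. We know of no earlier landscape theorem for MixFM.

A two-field FM is a matrix completion model. Ge, Lee and Ma [12] and Ge, Jin and Zheng [13] rule out spurious local minima under uniform sampling. They use a tuned penalty on the row norms of the factors, and their sample sizes depend on incoherence and the condition number.

The closest result to ours is by Chen and Li [14], whose error bound for every local minimum needs neither parameter. It concerns positive semidefinite matrices and uniform sampling, and it uses the same tuned penalty. It is stated in terms of the largest squared row norm of a factor, which for general matrices of rank $r$ can exceed the largest entry by a factor $\sqrt r$. We assume only bounded labels, allow nonuniform and dependent sampling, and add no penalty. On the other hand, [12–14] allow $d=r$ and give exact recovery without noise, which we do not. Near-optimal guarantees are also known for convex estimators [15, 16] and for carefully initialized nonconvex algorithms [17].

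Under restricted isometry, or restricted strong convexity and smoothness, overparameterized landscapes are understood sharply [18–20]. Those theorems do not apply here. For uniform sampling of an $m\times m$ matrix, the curvature of our loss varies over rank-one directions by a factor of order at least $m^2/n$.

We borrow two ideas. Testing the Hessian along the weakest singular direction comes from [18–20], and bounding rows through first-order conditions comes from [12]. The main new step shows that the error of a critical point cannot concentrate on the features where the curvature is large (Lemmas 7.4 and 7.7).

## 3 Preliminaries

### 3.1 Factorization Machines

An input is $x=(x_1,x_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$. A raw input encodes a user $u$ and an item $i$ as $(e_u,e_i)$. The model is
$$f(x)=w_0+w^\top x_1+w'^\top x_2+\langle U^\top x_1,V^\top x_2\rangle,\tag{1}$$
where $U\in\mathbb R^{m_1\times d}$ and $V\in\mathbb R^{m_2\times d}$. The first-order terms $w_0,w,w'$ are either all trained or all fixed at zero. The *prediction matrix* is
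$$F(u,i)=w_0+w_u+w'_i+\langle U_u,V_i\rangle .$$

On raw inputs, (1) is the usual FM. On mixed inputs, the formula in [2] also lets two distinct users, or two distinct items, interact. We omit these terms, and Proposition 5.6 shows why.

A *second-order critical point* is a parameter value with zero gradient and positive semidefinite Hessian. Every local minimum is one.

### 3.2 Data Model

We observe $n$ independent copies of $z=(u,i,y)$ with $|y|\le1$. The regression function is $F^*(u,i)=\mathbb E[y\mid u,i]$. Let $\pi$ be the law of $(u,i)$, with marginals $p$ and $q$.

**Assumption A.** There are $N\ge2$, $h\ge1$ and $\rho<1$ such that:

1. $p_u\ge 1/N$ and $q_i\ge1/N$ for all $u,i$;
2. $\pi(u,i)\le h\,p_uq_i$ for all $u,i$;
3. the correlation between any function of $u$ and any function of $i$ is at most $\rho$.

Independent fields have $h=1$ and $\rho=0$. In every case $m_1,m_2\le N$.

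For a matrix $X$, put $\|X\|^2=\sum_{u,i}p_uq_iX(u,i)^2$. Then $\mathbb E X(u,i)^2\le h\|X\|^2$. For independent fields, $\|F-F^*\|^2$ is exactly the excess risk. The best rank-$r$ approximation error is
$$t_r(X)=\min_{\operatorname{rank}A\le r}\|X-A\|^2.$$

## 4 Methodology

### 4.1 MixFM

Take two samples $z,z'$ and an independent weight $\lambda\sim\Lambda$ on $[0,1]$, and write $\bar\lambda=1-\lambda$. The mixed label is $\tilde y=\lambda y+\bar\lambda y'$. The prediction of (1) at $\lambda x+\bar\lambda x'$ is
$$\mathcal MF=\lambda^2F(u,i)+\lambda\bar\lambda\,[F(u,i')+F(u',i)]+\bar\lambda^2F(u',i').\tag{2}$$
This is a convex combination of four entries, and the middle two are typically non-interactive.

**Definition 4.1 (MixFM objective).** Fix a law $\Lambda$ with $\Pr(\lambda=1)>0$ and $\Pr(0<\lambda<1)>0$. Let $\widehat{\mathbb E}$ denote expectation over $\lambda$ and two independent uniform draws $z,z'$ from the training set. The objective is
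$$\widehat{\mathcal L}(F)=\widehat{\mathbb E}(\mathcal MF-\tilde y)^2,$$
regarded as a function of the model parameters.

The atom at $1$ represents the raw data. The algorithm of [2] adds $n'$ fresh mixtures to the $n$ raw samples in each epoch. Its expected loss has this form, with an atom of mass $n/(n+n')$, for every $n'>0$ and all Beta parameters.

### 4.2 The Target of MixFM

Let $F^\circ$ minimize the population objective $\mathbb E(\mathcal MF-\tilde y)^2$ over all matrices. Lemma 7.1 shows that $F^\circ$ is unique and has bounded entries. Define the additive part of a matrix by
$$(\mathcal AF)(u,i)=\sum_jq_jF(u,j)+\sum_vp_vF(v,i)-\sum_{v,j}p_vq_jF(v,j).$$

**Proposition 4.2.** If the fields are independent, then
$$F^\circ=\mathcal AF^*+c_\Lambda(F^*-\mathcal AF^*),\qquad c_\Lambda=\frac{\mathbb E(\lambda^3+\bar\lambda^3)}{\mathbb E(\lambda^2+\bar\lambda^2)^2}\in[1,9/8].$$
If $\lambda$ takes only the values $1/2$ and $1$, then $c_\Lambda=1$.

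Under independence, Mixup therefore inflates interactions by a known factor. After training we undo this by reporting
$$\widehat F=c_\Lambda^{-1}F+(1-c_\Lambda^{-1})\widehat{\mathcal A}F,\tag{3}$$
where $\widehat{\mathcal A}$ uses the empirical marginals.

## 5 Theoretical Results

All proofs are in Section 7.

### 5.1 Landscape of Factorization Machines

**Proposition 5.1.** Let the fields be independent, with $m$ features each. In each field, give feature $1$ probability $1/2$ and make the others equally likely. Let $y=\mathbf 1\{u=i=1\}$, and suppose $20m\log m\le n\le m^2$.

With probability tending to one as $m\to\infty$, the following holds for every $1\le d\le m/4$. The ordinary empirical square loss of the FM without first-order terms has a local minimum with excess risk at least $1/4$. This remains true after clipping predictions to $[-1,1]$.

Here $F^*$ has rank one, and Assumption A holds with $N=2m$. Unobserved sets of entries were used earlier to build spurious solutions for specially designed observation patterns [21].

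### 5.2 Landscape of MixFM

**Theorem 5.2.** Under Assumption A there is a constant $C$, depending only on $h,\rho,\Lambda$, with the following property. Let $r\ge1$, $\gamma\in(0,1/2)$ and $n\ge CN\log(N/\gamma)$. With probability at least $1-\gamma$, for every $d\ge Cr$, every second-order critical point of the MixFM objective for model (1) satisfies
$$\|F-F^\circ\|^2\le C\left(t_r(F^\circ)+\frac{dN\log(N/\gamma)}{n}\right).\tag{4}$$
Its training objective exceeds the infimum over models of embedding size $d$ by at most the right side of (4).

**Corollary 5.3.** Suppose also that the fields are independent. Under the conditions of Theorem 5.2, with $C$ depending only on $\Lambda$, with probability at least $1-\gamma$ the predictor (3) at every second-order critical point satisfies
$$\|\widehat F-F^*\|^2\le C\left(t_r(F^*)+\frac{dN\log(N/\gamma)}n\right).$$

**Remark 1.** For uniform sampling of an $m\times m$ matrix of rank $r$, with bounded labels and $n\ge rm$, the minimax excess risk is at least of order $rm/n$ [15]. With $d=\lceil Cr\rceil$, the *worst* local minimum of MixFM is thus within one logarithm of the minimax rate. In the example of Proposition 5.1, take $n=m^2$ and let $d$ be a large constant. The worst local minimum then has excess risk at least $1/4$ for FM, and $O(\log m/m)$ for rescaled MixFM.

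**Remark 2.** For dependent fields, $F^\circ$ need not be a rescaling of $F^*$, and (4) does not remove this bias. It can still have low rank. Suppose that $F^*$ and $\pi(u,i)/(p_uq_i)$ depend only on a partition of each field into $r$ clusters. Averaging a matrix over the blocks cannot increase the population objective, by Jensen's inequality. Hence $t_r(F^\circ)=0$.

**Corollary 5.4.** Omit the first-order terms. On the event of Theorem 5.2 and for $d\ge Cr$, gradient flow on the MixFM objective converges, from Lebesgue-almost every initialization, to a point satisfying (4).

**Corollary 5.5.** Consider $\tau\ge2$ independent one-hot fields, with feature probabilities at least $1/N$ and $|y|\le1$. Suppose that $\mathbb E[y\mid x]$ is an FM of embedding size $r\ge 1$. Train a separate two-field MixFM on each pair of fields, to any second-order critical point.

There is $C=C(\Lambda,\tau)$ such that, if $d\ge Cr$ and $n\ge CN\log(N/\gamma)$, the combination (11) of these models has excess risk at most $CdN\log(N/\gamma)/n$ with probability at least $1-\gamma$.

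### 5.3 Limits of MixFM

**Proposition 5.6.** Fix $\Lambda$ as in Definition 4.1 and any $d\ge1$. Consider either of the following models, without first-order terms:

1. two fields, with an interaction between every two distinct features;
2. three fields, with one embedding per feature and interactions across fields.

In each case there is a distribution with independent fields, and noiseless labels given by an FM of embedding size one, for which the population MixFM objective has a local minimum that predicts zero everywhere. Its excess risk is at least $1/2$.

## 6 Conclusion

Non-interactive features can trap the training of a factorization machine. For two fields with cross-field interactions, square loss and a constant factor of overparameterization, Mixup removes every statistically bad trap under Assumption A. With independent fields, every second-order critical point then generalizes, at a near-optimal rate when the features are uniform.

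We have not optimized the constants or bounded the number of training iterations. The logistic loss, the saliency-guided variant of [2], and joint training with separate embeddings for each pair of fields are not covered.

## 7 Detailed Proofs

### 7.1 Notation and Tools

Put
$$L=\log(N/\gamma),\qquad \varepsilon^2=NL/n,\qquad k=r+1,\qquad t_r=t_r(F^\circ).$$
We will choose a small constant $\delta\in(0,1)$ at the end, and we assume
$$\varepsilon^2\le\delta,\qquad d\ge4k/\delta^2 .$$
Until that choice, the constants $C,C_1,\dots$ and those hidden in $\lesssim$ depend only on $h,\rho,\Lambda$. In particular, they do not depend on $\delta$.

Functions of users belong to $L^2(p)$ and functions of items to $L^2(q)$. Their norms and projections, and the singular value decompositions of prediction matrices, refer to these spaces. The symbols $|\cdot|$ and $\|\cdot\|_{\rm op}$ denote the unweighted Euclidean and operator norms. An operator written to the left of a matrix acts on each column, and one written to the right acts on each row. The operator $J$ averages over users with weights $p$, and $1_B$ sets the rows outside $B$ to zero.

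Let $\hat\pi,\hat p,\hat q$ be the empirical laws. Define
$$\|X\|_n^2=\sum_{u,i}\hat\pi(u,i)X(u,i)^2,\qquad \|X\|_\diamond^2=\|X\|^2+\|X\|_n^2,$$
$$\operatorname{row}_X(u)=\sum_iq_iX(u,i)^2,\qquad \operatorname{col}_X(i)=\sum_up_uX(u,i)^2,$$
$$H(X,Z)=\widehat{\mathbb E}[\mathcal MX\,\mathcal MZ],\qquad H(X)=H(X,X).$$
Let $K$ and $\widehat K$ have entries $\pi(u,i)/\sqrt{p_uq_i}$ and $\hat\pi(u,i)/\sqrt{p_uq_i}$.

Besides the scalar Bernstein inequality, we use two results from Tropp [22].

**(T1)** Let $A_1,\dots,A_n$ be i.i.d. $m_1\times m_2$ matrices with $\|A_1\|_{\rm op}\le b$. Suppose $\mathbb EA_1A_1^\top$ and $\mathbb EA_1^\top A_1$ have operator norm at most $v$. Then, with probability at least $1-(m_1+m_2)e^{-s}$,
$$\Big\|\frac1n\sum_tA_t-\mathbb EA_1\Big\|_{\rm op}\lesssim\sqrt{vs/n}+bs/n .$$

**(T2)** For independent symmetric $D\times D$ matrices with $0\preceq Y_t\preceq I$,
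$$\Pr\Big\{\lambda_{\max}\Big(\sum_t(Y_t-2\mathbb EY_t)\Big)\ge s\Big\}\le De^{-s}.$$
This follows from Markov's inequality by iterating $\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}$ and using $\log\mathbb Ee^{Y_t}\preceq(e-1)\mathbb EY_t$.

### 7.2 The Population Problem

**Proof of Proposition 4.2.** Replacing $\tilde y$ by $\lambda F^*(u,i)+\bar\lambda F^*(u',i')$ changes the objective by a constant. Put
$$W=F-\mathcal AF,\qquad W^*=F^*-\mathcal AF^*,\qquad D=\mathcal A(F-F^*).$$
The variables $u,i,u',i'$ are independent. Doubly centered matrices evaluated at different positions of (2) are therefore orthogonal to each other and to all additive terms. Up to a constant, the objective equals
$$\mathbb E\big(\lambda D(u,i)+\bar\lambda D(u',i')\big)^2+\mathbb E(\lambda^2+\bar\lambda^2)^2\,\|W\|^2-2\mathbb E(\lambda^3+\bar\lambda^3)\langle W,W^*\rangle .$$
It is minimized by $D=0$ and $W=c_\Lambda W^*$.

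With $t=\lambda\bar\lambda\in[0,1/4]$, we have $c_\Lambda=\mathbb E(1-3t)/\mathbb E(1-2t)^2$. The remaining claims follow from the identities
$$(1-3t)-(1-2t)^2=t(1-4t),\qquad 9(1-2t)^2-8(1-3t)=(1-6t)^2.\qquad\blacksquare$$

**Lemma 7.1.** For every $X$, we have $\|X\|^2\lesssim\mathbb E(\mathcal MX)^2$. The minimizer $F^\circ$ is unique, and $\max_{u,i}|F^\circ(u,i)|\lesssim1$.

*Proof.* Put $\mathcal SX=X(u,i')+X(u',i)$. The atom at $1$ gives $\mathbb EX(u,i)^2\lesssim\mathbb E(\mathcal MX)^2$. Solving (2) for $\lambda\bar\lambda\,\mathcal SX$ and using $\mathbb E\lambda^2\bar\lambda^2>0$ then gives
$$\mathbb EX(u,i)^2+\mathbb E(\mathcal SX)^2\lesssim\mathbb E(\mathcal MX)^2.\tag{5}$$
Let $\bar X(u,i)=\sqrt{p_uq_i}\,X(u,i)$. Expanding the square,
$$\mathbb E(\mathcal SX)^2=2\|X\|^2+2\operatorname{tr}(\bar X^\top K\bar X^\top K).\tag{6}$$

By Assumption A, $K=\sqrt p\sqrt q^{\,\top}+K_0$, where $K_0\sqrt q=0$, $K_0^\top\sqrt p=0$ and $\|K_0\|_{\rm op}\le\rho$. The self-adjoint map $\bar X\mapsto K\bar X^\top K$ therefore fixes $\sqrt p\sqrt q^{\,\top}$ and has norm at most $\rho$ on its orthogonal complement. So (6) is at least $2(1-\rho)\|X\|^2$. This proves the inequality and uniqueness.

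The normal equations are $\mathbb E[(\mathcal MF^\circ-\tilde y)\mathcal MX]=0$ for all $X$. Taking $X=F^\circ$ gives $\|F^\circ\|\lesssim1$.

Next let $X$ be the restriction of $F^\circ$ to a set $A$ of entries, and put $Z=F^\circ-X$. Let $\mathcal E$ be the event that one of the four positions in (2) lies in $A$. The normal equations and Cauchy–Schwarz give
$$\mathbb E(\mathcal MX)^2\le\mathbb E[\mathbf 1_{\mathcal E}(\tilde y-\mathcal MZ)^2].$$
The law of $(u,i,u',i')$ is at most $h^2$ times the product of its marginals, and under that product the four positions are symmetric. Hence
$$\|X\|^2\lesssim\sum_{(u,i)\in A}p_uq_i\big(1+\operatorname{row}_Z(u)+\operatorname{col}_Z(i)+\|Z\|^2\big).$$
If $A$ is row $u$, then $\operatorname{row}_Z(u)=0$, and we obtain $\operatorname{row}_{F^\circ}(u)\lesssim1$. Columns are bounded in the same way. Taking $A$ to be a single entry now bounds that entry. ∎

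We next choose deterministic subspaces that nearly contain the columns and rows of $F^\circ$. The *leverage* of a subspace at $u$ is $|a(u)|^2$, where $a(u)$ lists the values at $u$ of an orthonormal basis.

**Lemma 7.2.** There are subspaces $\mathcal U\subset L^2(p)$ and $\mathcal V\subset L^2(q)$ that contain the constants, have dimension at most $k$, and have leverage at most $2\delta/\varepsilon^2$ everywhere. If $\Pi,\Pi'$ are their projections, the matrix $F^\flat=\Pi F^\circ\Pi'$ satisfies
$$\operatorname{row}_{F^\flat}\lesssim1,\qquad\operatorname{col}_{F^\flat}\lesssim1,\qquad\|F^\circ-F^\flat\|^2\lesssim t_r+r\varepsilon^2/\delta .$$

*Proof.* Let $b\ge1$ be a constant bounding the entries of $F^\circ$. Take a singular value decomposition $(I-J)F^\circ=\sum_j\sigma_j\alpha_j\beta_j^\top$ with decreasing positive $\sigma_j$. The $\alpha_j$ are orthogonal to constants, and
$$\sum_j\sigma_j^2\alpha_j(u)^2\le4b^2,\qquad\sum_{j>r}\sigma_j^2\le t_r .$$

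Let $\mathcal U$ be spanned by $1$ and those $\alpha_j$ with $j\le r$ and $\sigma_j^2\ge4b^2\varepsilon^2/\delta$. Its leverage is at most $1+\delta/\varepsilon^2\le2\delta/\varepsilon^2$. Also,
$$\|(I-\Pi)F^\circ\|^2\le t_r+4b^2r\varepsilon^2/\delta .$$
The matrix $\Pi F^\circ$ is $JF^\circ$ plus some terms of the decomposition, so its rows have norm at most $3b$.

Define $\mathcal V$ symmetrically. Applying $\Pi'$ cannot increase row norms, so the rows of $F^\flat$ are bounded. The symmetric argument bounds its columns. Finally,
$$\|F^\circ-F^\flat\|^2\le\|(I-\Pi)F^\circ\|^2+\|F^\circ(I-\Pi')\|^2.\qquad\blacksquare$$

### 7.3 Properties of the Sample

Define
$$\mathcal N(X)=\widehat{\mathbb E}[(\mathcal MF^\flat-\tilde y)\mathcal MX],\qquad\zeta^2=t_r+d\varepsilon^2/\delta .$$

**Lemma 7.3.** If $\delta$ is small enough, the following hold with probability at least $1-\gamma/2$, simultaneously for all $d$ under consideration.

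(a) The quantities $|\hat p_u/p_u-1|$, $|\hat q_i/q_i-1|$ and $\|\widehat K-K\|_{\rm op}$ are all $\lesssim\varepsilon$.

(b) For every $X$, $\ \|X\|_\diamond^2\lesssim H(X)\lesssim\|X\|_\diamond^2$.

(c) For every $X$ of rank at most $2d$, $\ |\mathcal N(X)|\lesssim\zeta\|X\|_\diamond$.

*Proof.* We use polynomially many concentration bounds in $N$. Each is taken at deviation level $CL$, with $C$ large enough that the total failure probability is at most $\gamma/2$.

(a) Bernstein's inequality gives the marginal bounds. For a fixed function $\varphi(z)$ with $|\varphi|\lesssim1$, apply (T1) to $\varphi(z)e_ue_i^\top/\sqrt{p_uq_i}$. Its norm and both its second moments are $\lesssim N$, by Assumption A. Thus
$$\Big\|(\widehat P-P)\big[\varphi(z)e_ue_i^\top/\sqrt{p_uq_i}\big]\Big\|_{\rm op}\lesssim\varepsilon,\tag{7}$$
where $P$ and $\widehat P$ are the true and empirical laws of $z$. Take $\varphi=1$.

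(b) The upper bound follows from (2) and (a). For the lower bound, the proof of (5) applies to $\widehat{\mathbb E}$ as well. By (a), replacing $\mathbb E$ with $\widehat{\mathbb E}$ changes (6) by $O(\varepsilon)\|X\|^2$. This is absorbed when $\delta$ is small.

(c) Put $\xi=\mathcal MF^\circ-\tilde y$. Average over $\lambda$, and exchange $z$ and $z'$ in two of the four terms. This gives
$$\widehat{\mathbb E}[\xi\,\mathcal MX]=(\widehat P\otimes\widehat P)\big[g_1(z,z')X(u,i)+g_2(z,z')X(u,i')\big].$$
The functions $g_1,g_2$ are deterministic, bounded by Lemma 7.1, and affine in the labels. The same expression under $P\otimes P$ vanishes, by the normal equations.

Bernstein's inequality gives, uniformly in all the free variables,
$$|(\widehat P-P)_{z'}\,g_1|\lesssim\varepsilon,$$
$$|(\widehat P-P)_{z'}[g_2\mathbf 1\{i'=j\}]|\lesssim\varepsilon q_j,\qquad|(\widehat P-P)_z[g_2\mathbf 1\{u=v\}]|\lesssim\varepsilon p_v .$$
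The union bound is finite because a free label only needs to be checked at $\pm1$.

Now write
$$\widehat P\otimes\widehat P-P\otimes P=\widehat P\otimes(\widehat P-P)+(\widehat P-P)\otimes P .$$
Both $g_2$ terms are $\lesssim\varepsilon\sum p_uq_i|X(u,i)|\le\varepsilon\|X\|$. The first $g_1$ term is $\lesssim\varepsilon\|X\|_n$. For the second, use (7) with $\varphi=P_{z'}g_1$ and the duality of the operator and nuclear norms. It is $\lesssim\varepsilon\sqrt{\operatorname{rank}X}\,\|X\|$. Altogether,
$$|\widehat{\mathbb E}[\xi\,\mathcal MX]|\lesssim\varepsilon\sqrt d\,\|X\|_\diamond .$$

Finally put $T=F^\circ-F^\flat$. Its rows have bounded norm, so $T(u,i)^2\lesssim N$. Bernstein's inequality gives $\|T\|_n^2\lesssim\|T\|^2+\varepsilon^2$, and hence $\|T\|_\diamond\lesssim\zeta$. Since $\mathcal N(X)=\widehat{\mathbb E}[\xi\,\mathcal MX]-H(T,X)$, part (b) completes the proof. ∎

Let $a(u)$ list the values of an orthonormal basis of $\mathcal U$ whose first element is $1$. For a set $S$ of users, define
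$$\Sigma(S)=\sum_{u\in S}p_u\,a(u)a(u)^\top,\qquad M_i(S)=\frac1{q_i}\sum_{u\in S}\hat\pi(u,i)\,a(u)a(u)^\top .$$
The next lemma holds for all $S$ at once, so $S$ may later depend on the critical point.

**Lemma 7.4.** With probability at least $1-\gamma/2$, the following hold.

(a) We have $\|M_i([m_1])\|_{\rm op}\le C_1$ for all $i$, and the analogous bound for $\mathcal V$. Consequently $\|X\|_\diamond\lesssim\|X\|$ whenever all columns of $X$ lie in $\mathcal U$, or all rows lie in $\mathcal V$.

(b) For every $S$ there are numbers $\eta_i\ge0$ such that
$$\|M_i(S)\|_{\rm op}\lesssim\|\Sigma(S)\|_{\rm op}+\delta+\eta_i,\qquad\sum_iq_i\eta_i\le2k\varepsilon^2 .$$

*Proof.* Put $\ell=2\delta/\varepsilon^2$. Note that $\mathbb EM_i(S)\preceq h\Sigma(S)$ and $\ell L/(nq_i)\le2\delta$.

(a) Apply (T2) to $\ell^{-1}\mathbf 1\{i_t=i\}a(u_t)a(u_t)^\top$ with $s=CL$. This gives $M_i([m_1])\preceq(2h+2C\delta)I$ for all $i$. If $X(u,i)=a(u)^\top\theta_i$, then
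$$\|X\|_n^2=\sum_iq_i\,\theta_i^\top M_i([m_1])\theta_i\lesssim\|X\|^2 .$$
The argument for $\mathcal V$ is the same.

(b) Partition the users into the nonempty sets among
$$S_j=\{u:2^{j-1}\le|a(u)|^2<2^j\},\qquad j\ge1.$$
There are at most $N$ such sets. Summing over them,
$$\sum_j2^j\le4\ell,\qquad\sum_j2^j|S_j|\le2\sum_u|a(u)|^2\le2Nk .$$
For $S\subset S_j$, put
$$Y_{t,i}=2^{-j}\mathbf 1\{i_t=i,\ u_t\in S\}\,a(u_t)a(u_t)^\top,\qquad Z_i(S)=\lambda_{\max}\Big(\sum_t(Y_{t,i}-2\mathbb EY_{t,i})\Big).$$

Fix a nonempty set $Q$ of items. On a tensor product with one factor for each $i\in Q$, form the Kronecker sum
$$Y_t=\sum_{i\in Q}I\otimes\cdots\otimes Y_{t,i}\otimes\cdots\otimes I .$$
Each sample contains only one item, so $0\preceq Y_t\preceq I$. The largest eigenvalue of a Kronecker sum is the sum of the largest eigenvalues. Since $\dim\mathcal U\le N$, (T2) gives
$$\Pr\Big\{\sum_{i\in Q}Z_i(S)\ge|S_j|+CL|Q|\Big\}\le e^{-|S_j|}(Ne^{-CL})^{|Q|}.$$
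The sum over all $j$, $S\subset S_j$ and $Q$ is at most $N[(1+Ne^{-CL})^N-1]$. This is at most $\gamma/4$ for large $C$.

Outside these events, take $Q=\{i:Z_i(S)>CL\}$. We obtain
$$\sum_i(Z_i(S)-CL)_+\le|S_j|\qquad\text{for all }j\text{ and all }S\subset S_j .$$
For an arbitrary set $S$, define
$$\eta_i=\frac1{nq_i}\sum_j2^j\big(Z_i(S\cap S_j)-CL\big)_+ .$$
Adding the contributions of the sets $S\cap S_j$ yields
$$M_i(S)\preceq2h\Sigma(S)+(8C\delta+\eta_i)I,\qquad\sum_iq_i\eta_i\le2Nk/n\le2k\varepsilon^2.\qquad\blacksquare$$

### 7.4 Critical Points

From now on we work on the events of Lemmas 7.3 and 7.4. The rest of the proof of Theorem 5.2 is deterministic.

For a model with prediction matrix $F$, put
$$\Delta=F-F^\flat,\qquad G(X)=\widehat{\mathbb E}[(\mathcal MF-\tilde y)\mathcal MX]=H(\Delta,X)+\mathcal N(X).$$
Then $\widehat{\mathcal L}(F+X)=\widehat{\mathcal L}(F)+2G(X)+H(X)$. We have $\operatorname{rank}\Delta\le d+2+k\le2d$. So Lemma 7.3(c) applies to $\Delta$ and to its products with operators on either side.

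At a critical point,
$$G(F)=0,\qquad G(\Gamma F)=0\quad\text{whenever }\Gamma1=0.\tag{8}$$
The first identity follows by scaling $(w_0,w,w',U)$. For the second, $\Gamma F=(\Gamma w)1^\top+(\Gamma U)V^\top$ is the derivative of $F$ along a parameter direction. The analogous identity holds for operators acting on rows.

**Lemma 7.5.** Suppose that $X$ vanishes outside the rows in $B$. Then $|\widehat{\mathbb E}[\tilde y\,\mathcal MX]|^2\lesssim p(B)H(X)$, and for every $Z$,
$$H(Z,X)^2\lesssim H(X)\Big(\|1_BZ\|_\diamond^2+\sum_i\hat\pi(B,i)\operatorname{col}_Z(i)+p(B)\|Z\|_n^2\Big).$$

*Proof.* The variable $\mathcal MX$ vanishes unless $u\in B$ or $u'\in B$. Apply Cauchy–Schwarz on this event, whose probability is at most $2\hat p(B)$. This gives the first bound. By symmetry of the two parents, the second moment of $\mathcal MZ$ on the event is at most
$$2\widehat{\mathbb E}\Big[\mathbf 1\{u\in B\}\big(Z(u,i)^2+Z(u,i')^2+Z(u',i)^2+Z(u',i')^2\big)\Big].$$
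Now use the independence of the parents and Lemma 7.3(a). ∎

The next lemma shows that Mixup does the work of a row-norm penalty.

**Lemma 7.6.** At every critical point, $\|F\|_\diamond\lesssim1$. Moreover, for a constant $C_2$,
$$\sum_iq_i\big(\operatorname{col}_\Delta(i)-C_2\big)_+\lesssim\varepsilon^2 .$$

*Proof.* From $G(F)=0$ we get $H(F)\le1$. Lemma 7.3(b) gives the first claim.

Fix a user $u$. Put $X=1_{\{u\}}(I-J)F$ and $Z=F-X$. Thus $Z$ is obtained from $F$ by replacing row $u$ with the mean row. The $i$th entry of the mean row has square at most $\operatorname{col}_F(i)$. Therefore
$$\operatorname{col}_Z\le2\operatorname{col}_F,\qquad\|Z\|_n\lesssim1,\qquad\|1_{\{u\}}Z\|_\diamond^2\lesssim p_u+\sum_i\hat\pi(u,i)\operatorname{col}_F(i).$$
By (8), $H(X)=\widehat{\mathbb E}[\tilde y\,\mathcal MX]-H(Z,X)$. Lemmas 7.5 and 7.3(b) now give
$$p_u\operatorname{row}_F(u)\le2\|X\|^2+2p_u\|F\|^2\lesssim p_u+\sum_i\hat\pi(u,i)\operatorname{col}_F(i).$$

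Define $E:L^2(q)\to L^2(p)$ by
$$(Eg)(u)=p_u^{-1}\sum_i(\hat\pi-\pi)(u,i)\,g(i).$$
Its norm is $\|\widehat K-K\|_{\rm op}\lesssim\varepsilon$. Also $\sum_i\pi(u,i)\operatorname{col}_F(i)\le hp_u\|F\|^2$. The preceding bound and its analogue for columns thus give, pointwise,
$$\operatorname{row}_F\le C(1+|E\operatorname{col}_F|),\qquad\operatorname{col}_F\le C(1+|E^*\operatorname{row}_F|).$$

Take $L^2$ norms and add the two inequalities. Since $\varepsilon$ is small, we obtain $\|\operatorname{row}_F\|+\|\operatorname{col}_F\|\lesssim1$. Using $(|x|-1)_+\le x^2$,
$$\sum_iq_i(\operatorname{col}_F(i)-2C)_+\le C\|E^*\operatorname{row}_F\|^2\lesssim\varepsilon^2 .$$
The claim follows from $\operatorname{col}_\Delta\le2\operatorname{col}_F+2\operatorname{col}_{F^\flat}$ and Lemma 7.2. ∎

**Lemma 7.7.** At every critical point, every set $B$ of users with $\|\Sigma(B)\|_{\rm op}\le C_1\delta$ satisfies
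$$\|1_B\Delta\|^2\lesssim\delta\|\Delta\|_\diamond^2+\zeta^2 .$$

*Proof.* Put $\mu_i=\|M_i(B)\|_{\rm op}$. The two parts of Lemma 7.4 give $\mu_i\lesssim\delta+\min(1,\eta_i)$. Also,
$$\min(1,\eta_i)\operatorname{col}_\Delta(i)\le C_2\eta_i+(\operatorname{col}_\Delta(i)-C_2)_+ .$$
By Lemma 7.6,
$$\sum_iq_i\mu_i\operatorname{col}_\Delta(i)\lesssim\delta\|\Delta\|^2+k\varepsilon^2.\tag{9}$$

Let $R=\Pi\Delta$. Then $R(u,i)=a(u)^\top\theta_i$ with $|\theta_i|^2\le\operatorname{col}_\Delta(i)$. Hence $\|1_BR\|^2\le C_1\delta\|\Delta\|^2$, and $\|1_BR\|_n^2$ is at most the left side of (9). Because the first coordinate of $a$ is $1$, we also have
$$\hat\pi(B,i)\le q_i\mu_i,\qquad p(B)\le C_1\delta .$$

Now put
$$X=1_B(\Delta-R)=1_B(I-\Pi)F,\qquad Z=\Delta-X=1_{B^c}\Delta+1_BR .$$
We have $\operatorname{col}_Z\le2\operatorname{col}_\Delta$, and $\|Z\|_n\lesssim\|\Delta\|_\diamond$ by Lemma 7.4(a). Each of the three terms in the bracket of Lemma 7.5 is therefore $\lesssim\delta\|\Delta\|_\diamond^2+\zeta^2$.

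Since $\mathcal U$ contains the constants, (8) gives $G(X)=0$. Thus
$$\|X\|_\diamond^2\lesssim H(X)=-H(Z,X)-\mathcal N(X)\lesssim\big(\sqrt\delta\,\|\Delta\|_\diamond+\zeta\big)\|X\|_\diamond .$$
The lemma follows from $1_B\Delta=X+1_BR$. ∎

**Lemma 7.8.** At every second-order critical point there are $s\in L^2(p)$ and $v\in L^2(q)$ with $\|s\|\,\|v\|\le\sqrt{2/d}\,\|\Delta\|$ such that
$$G(\alpha\beta^\top)^2\le4H(\alpha v^\top)H(s\beta^\top)\qquad\text{for all }\alpha,\beta .$$

*Proof.* We first find $c,c'\in\mathbb R^d$ with $c^\top c'=1$ such that $s=Uc'$ and $v=Vc$ satisfy the norm bound. If $U$ or $V$ has a unit null vector, take both $c$ and $c'$ equal to it.

Otherwise $UV^\top$ has rank $d$. Write its singular value decomposition as $A_1DA_2^\top$. Then $U=A_1O$ and $V=A_2DO^{-\top}$ for some invertible $O$. Take $c'=O^{-1}e_d$ and $c=O^\top e_d$, so that $\|s\|\,\|v\|=\sigma_d(UV^\top)$. The matrix $UV^\top-\Delta$ has rank at most $k+2$. Hence
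$$\sigma_d(UV^\top)\le\sigma_{d-k-2}(\Delta)\le\sqrt{2/d}\,\|\Delta\| .$$

Replace $(U,V)$ by $(U+t\alpha c^\top,\ V+t\beta c'^\top)$. The prediction matrix becomes
$$F+t(\alpha v^\top+s\beta^\top)+t^2\alpha\beta^\top .$$
The second-order condition gives $2G(\alpha\beta^\top)+H(\alpha v^\top+s\beta^\top)\ge0$. Apply this to $(x\alpha,\pm\beta/x)$ to obtain
$$|G(\alpha\beta^\top)|\le x^2H(\alpha v^\top)+x^{-2}H(s\beta^\top),$$
and take the infimum over $x>0$. ∎

**Proof of Theorem 5.2.** Fix a second-order critical point, and take $s,v$ from Lemma 7.8. The users with large curvature form the set
$$B=\Big\{u:\ \sum_i\hat\pi(u,i)v(i)^2>p_u\|v\|^2/\delta\Big\}.$$
If $v=0$, this set is empty. Otherwise, Lemma 7.4(a) gives
$$\frac{\|v\|^2}\delta\,\Sigma(B)\preceq\sum_iq_iv(i)^2M_i([m_1])\preceq C_1\|v\|^2I .$$
In both cases Lemma 7.7 applies to $B$.

Put $Y=\Delta\Pi'$ and $D=\|\Delta\|_\diamond$. Since $\Delta-Y=F(I-\Pi')$, the row version of (8) gives
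$$G(\Delta)=G(1_{B^c}Y)+G(1_BY).\tag{10}$$

*The first term of (10).* Take a singular value decomposition $1_{B^c}Y=\sum_j\sigma_j\alpha_j\beta_j^\top$. It has at most $k$ terms, so $\sum_j\sigma_j\le\sqrt k\,\|\Delta\|$. Each $\alpha_j$ vanishes on $B$, so $H(\alpha_jv^\top)\lesssim\|v\|^2/\delta$ by the definition of $B$. Each $\beta_j$ lies in $\mathcal V$, so $H(s\beta_j^\top)\lesssim\|s\|^2$ by Lemma 7.4(a). Lemma 7.8 yields
$$|G(1_{B^c}Y)|\lesssim\sqrt{\frac k{\delta d}}\,\|\Delta\|^2\le\sqrt\delta\,D^2 .$$

*The second term of (10).* The rows of $1_BY$ lie in $\mathcal V$. Lemmas 7.4(a) and 7.7 give
$$\|1_BY\|_\diamond\lesssim\|1_BY\|\le\|1_B\Delta\|\lesssim\sqrt\delta\,D+\zeta .$$
By Lemma 7.3, $|G(1_BY)|\lesssim(D+\zeta)(\sqrt\delta\,D+\zeta)$.

Combining the two terms,
$$D^2\lesssim H(\Delta)=G(\Delta)-\mathcal N(\Delta)\lesssim\sqrt\delta\,D^2+\zeta D+\zeta^2 .$$
The implicit constant does not depend on $\delta$. Fix $\delta=\delta(h,\rho,\Lambda)$ small enough for the preceding lemmas and to absorb the first term on the right. Then $D\lesssim\zeta$, and Lemma 7.2 gives (4). The standing conditions on $\varepsilon$ and $d$ hold when the constant in the theorem is large enough.

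For the last assertion, take any model $F'$ of embedding size $d$ and put $\Delta'=F'-F^\flat$. By Lemma 7.3,
$$\widehat{\mathcal L}(F')-\widehat{\mathcal L}(F^\flat)=H(\Delta')+2\mathcal N(\Delta')\ge-C\zeta^2 .$$
For $F'=F$, the same expression is at most $C\zeta^2$. ∎

### 7.5 The Corollaries

**Proof of Corollary 5.3.** By Proposition 4.2, $F^\circ-c_\Lambda F^*$ is additive, so it has rank at most two. Hence $t_{r+2}(F^\circ)\le c_\Lambda^2t_r(F^*)$. The same proposition gives
$$F^*=c_\Lambda^{-1}F^\circ+(1-c_\Lambda^{-1})\mathcal AF^\circ .$$
The map $\mathcal A$ is an orthogonal projection. Lemmas 7.3(a) and 7.6 give $\|(\widehat{\mathcal A}-\mathcal A)F\|\lesssim\varepsilon\|F\|\lesssim\varepsilon$. Thus $\|\widehat F-F^*\|\le\|F-F^\circ\|+C\varepsilon$. Apply Theorem 5.2 with $r+2$ in place of $r$. ∎

**Proof of Corollary 5.4.** The loss decreases along the flow, so Lemma 7.3(b) keeps $UV^\top$ bounded. Differentiation shows that $U^\top U-V^\top V$ is constant along the flow, as in [23]. The identity
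$$\|U^\top U\|_F^2+\|V^\top V\|_F^2=\|U^\top U-V^\top V\|_F^2+2\|UV^\top\|_F^2,$$
in unweighted Frobenius norms, then shows that every trajectory is bounded.

A bounded gradient trajectory of a real analytic function converges to a critical point [24]. For a smooth gradient flow defined for all positive times, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set [25]. Theorem 5.2 applies to all other limits. ∎

**Proof of Corollary 5.5.** Let $\widehat F_{ab}$ be the predictor (3) for fields $a<b$. Let $\bar y_a(j)$ be the mean label among samples having feature $j$ in field $a$, and let $\bar y$ be the overall mean label. Define
$$\hat f(x)=\sum_{a<b}\widehat F_{ab}(x_a,x_b)-(\tau-2)\sum_a\bar y_a(x_a)+\binom{\tau-1}2\bar y.\tag{11}$$

By independence, $\mathbb E[y\mid x]$ is the sum of its mean, centered main effects and doubly centered pair effects. Counting these terms shows that (11) equals $\mathbb E[y\mid x]$ if its ingredients are replaced by $\mathbb E[y\mid x_a,x_b]$, $\mathbb E[y\mid x_a]$ and $\mathbb Ey$.

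Each matrix $\mathbb E[y\mid x_a,x_b]$ has rank at most $r+2$, so Corollary 5.3 applies to it. Bernstein's inequality bounds the errors of the sample means by $O(\varepsilon)$. A union bound and the triangle inequality finish the proof. ∎

### 7.6 The Counterexamples

**Proof of Proposition 5.1.** For $j\ge2$, each of the pairs $(j,1)$ and $(1,j)$ is unobserved with probability at most $e^{-n/(4m)}\le m^{-5}$. The number of samples on the pairs $(j,j)$ with $j\ge2$ is binomial, with mean at most $m^2/(4(m-1))$. With probability tending to one, all pairs of the first kind are observed and this count is at most $m/2$. There are then distinct $j_1,\dots,j_d\ge2$ such that no pair $(j_l,j_l)$ is observed.

Set $U_{j_l}=V_{j_l}=Re_l$ with $R^2=4n$, and set all other embeddings to zero. Every training prediction is zero. The summed loss is the number $n_{11}$ of samples at $(1,1)$.

Near this point, the two $d\times d$ matrices with rows $U_{j_l}$ and $V_{j_l}$ have least singular value at least $R/2$. The summed loss is therefore at least
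$$n_{11}(1-\langle U_1,V_1\rangle)^2+\frac{R^2}4\big(|U_1|^2+|V_1|^2\big)\ge n_{11}.$$
So the point is a local minimum. It predicts $0$ at $(1,1)$, which has label $1$ and probability $1/4$. ∎

**Proof of Proposition 5.6.** In each of the first two fields, put two equally likely features with signs $\pm1$. Add $d+1$ equally likely idle features with sign $0$ and embeddings $v_0,\dots,v_d$. In case 1, the idle features belong to the first field and have total probability $1/2$. In case 2, they form the third field. Let $y$ be the product of the signs in the first two fields. Let $g$ and $g'$ be the differences between the two signed embeddings in these fields.

The prediction at a mixed input is $f=\sum M_{jl}\tilde x_j\tilde x_l$, where $M_{jl}$ is the inner product of two embeddings and the sum runs over interacting pairs. Exchanging the signed features of either field, in both parents, preserves the input distribution and negates $\tilde y$. Hence $\mathbb E[\tilde yf]=b\langle g,g'\rangle$ for a constant $b$.

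Regard $\mathbb Ef^2$ as a positive semidefinite quadratic form in the variables $M_{jl}$. The expressions $\langle g,v_l-v_0\rangle$ and $\langle g',v_l-v_0\rangle$ are linear forms in these variables, and they vanish on its kernel:

- In case 1, the kernel is zero. Raw inputs determine all cross-field coefficients, and proper mixtures of parents that agree in one field determine the rest.
- In case 2, these forms are second differences of predictions at raw inputs.

Consequently, for some $c>0$,
$$\mathbb Ef^2\ge c\sum_{l=1}^d\big(\langle g,v_l-v_0\rangle^2+\langle g',v_l-v_0\rangle^2\big).$$

Set $v_l=Re_l$ for $1\le l\le d$, and set all other embeddings to zero. Then $f\equiv0$. In a neighborhood of this point, the change in the objective is
$$\mathbb Ef^2-2b\langle g,g'\rangle\ge\Big(\frac{cR^2}4-|b|\Big)\big(|g|^2+|g'|^2\big),$$
which is nonnegative for large $R$. The point is a local minimum, and its excess risk is $\mathbb Ey^2\ge1/2$. ∎
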